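# Recruitment Strategies for Overlapping Soft Targets: An Exponential Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A recruiter who sends a single batch of offers usually has several headcount targets, and one candidate may count toward more than one of them. We study this problem in the soft-target model of Kehne, Procaccia and Wang. Candidates accept independently, every group of candidates has its own convex penalty, and each candidate belongs to at most $\Delta$ groups. The objective is expected value minus expected penalty, measured relative to making no offers. For piecewise linear penalties with $r$ pieces, we give a randomized polynomial-time algorithm with approximation ratio $\Omega(r^{-\Delta}/\Delta)$, for all values, probabilities, targets and penalty weights. For each fixed $r$, this is optimal up to a factor polynomial in $\Delta$ unless NP = RP. Every fixed positive integer power of the overshoot has the same threshold as $r=2$, whereas arbitrary convex penalties are NP-hard to approximate within any constant even for $\Delta=2$. The exponential disappears, for all convex penalties, if offers are sequential, if the probabilities are bounded below by a constant, or if the targets may be raised by a constant fraction, rounded up.

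## 1 Introduction

A PhD admissions committee rarely has just one number to hit. There is a target for the program, another for each research area, and another for each source of funding. An incoming class can have the right size and still contain twice as many students as one area can advise. These targets overlap, so they cannot be managed one at a time.

Kehne, Procaccia and Wang [12] proposed a model of recruitment with one target. Candidate $i$ has a value $x_i$ and accepts an offer with probability $p_i$. All offers go out together, and missing the target incurs a penalty. They argue that this is more realistic than the sequential model of Purohit et al. [15], and that it avoids computational difficulties caused by sequential offers. They also ask whether one penalty function can be rigorously shown to apply more widely than another.

We extend their model to any collection of targets:

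> *Given groups of candidates, each with its own penalty, choose one batch of offers that maximizes the expected value of those who accept, less the expected penalties of all groups.*

In this setting both the choice of penalty and the decision to use a single batch have large, quantifiable computational consequences.

**Our results.** Suppose that every candidate is in at most $\Delta$ groups. For convex penalties with $r$ linear pieces, we give a randomized polynomial-time algorithm with ratio $1/(16\Delta r^\Delta)$ (Theorem 1). The guarantee is multiplicative, although the objective is a difference of two terms that can nearly cancel. It does not depend on the number of groups or on the numerical parameters of the instance.

For each fixed $r$, we prove that this ratio is optimal up to a factor polynomial in $\Delta$, unless NP = RP (Theorem 2). Thus the base of the exponential is exactly the number of linear pieces. Every fixed positive integer power of the overshoot has base 2. Arbitrary convex penalties admit no constant-factor approximation even when $\Delta=2$, under the same assumption. This gives a computational answer to the question of which penalties apply widely.

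In contrast, sequential offers admit an $\Omega(1/\Delta)$-approximation for all convex penalties (Proposition 1). With overlapping targets, the batch problem is therefore exponentially harder to approximate than the sequential one.

Our hard instances have extremely small probabilities and rely on the exact positions of the targets. Theorem 3 shows that the exponential cannot survive without features of this kind. For all convex penalties, it gives ratio $\Omega(1/(\Delta\log(2/p_{\min})))$, where $p_{\min}$ is the smallest probability. It also gives ratio $\Omega(\epsilon/\Delta)$ if the algorithm may raise each target $M$ to $M+\lceil\epsilon M\rceil$.

**Related work.** For one target, Kehne et al. [12] give an additive FPTAS for the two-sided quadratic loss and a constant-factor approximation for the linear overshoot loss. The exponent in the running time of the latter grows with $1/p_{\min}$ and with the ratio of the penalty weight to the largest value. They leave the one-sided quadratic loss unresolved. Epstein and Ma [7] analyze value-ordered offers for one target with linear overshoot loss, and their guarantees depend on a lower bound on the values relative to the penalty. Theorem 1 covers both one-sided losses without either restriction.

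Approximation schemes for the nonadaptive stochastic knapsack problem [6, 13] allow unequal sizes, but they concern a single sum and incur additive error in probability or utility. With hard capacities and sequential decisions, Bansal et al. [2] obtain ratio $\Omega(1/\Delta)$ for stochastic set packing. Results on submodular objectives of mixed sign, such as [10], discount the two terms by different factors and so do not give a multiplicative guarantee.

Our rounding step uses sampling, alteration and a correlation inequality, following Bansal et al. [3] and Chekuri et al. [5]. Upper bounds on convex costs by Poisson variables are classical, and Makarychev and Sviridenko [14] use Poisson comparisons to analyze rounding. Our relaxation needs a lower bound as well. The hardness proof starts from a theorem of Chan [4], and its averaging over scales resembles constructions for ordering problems [9].

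## 2 Problem Formulation

There are $n$ items, which represent candidates. Item $i$ has value $x_i$ and probability $p_i\in(0,1]$, and we write $w_i:=p_ix_i$. The indicators $Z_i\sim\mathrm{Ber}(p_i)$ are independent, and $S_Z:=\{i\in S:Z_i=1\}$.

We are also given a collection $\mathcal F$ of groups $F\subseteq[n]$. Group $F$ has a convex loss $\rho_F:\{0,\dots,n\}\to\mathbb R$ with $\rho_F(0)=0$, which incorporates its target and its penalty weight. The objective is

$$U(S):=\sum_{i\in S}w_i-\sum_{F\in\mathcal F}\mathbb E\,\rho_F(|S_Z\cap F|).\tag{1}$$

The instance has *overlap* $\Delta\ge1$ if every item is in at most $\Delta$ groups. All input numbers are rational and written in binary. Let $\mathrm{OPT}:=\max_S U(S)$. An $\alpha$-approximation returns a set $S$ with $\mathbb E\,U(S)\ge\alpha\cdot\mathrm{OPT}$.

The condition $\rho_F(0)=0$ holds for the one-sided losses $L_q^+(t):=\lambda(t-M)_+^q$, where $M$ and $q$ are positive integers. For the two-sided losses $\lambda|t-M|$ and $\lambda(t-M)^2$ we subtract a constant, so our guarantees then concern the gain over making no offers.

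Moving the linear function $t\rho_F(1)$ into the values leaves (1) unchanged, so we assume that $\rho_F(1)=0$. Taking second differences gives

$$\rho_F(t)=\sum_{k=1}^{n-1}c_{F,k}\,(t-k)_+,\qquad c_{F,k}\ge0.\tag{2}$$

The losses are now nondecreasing. We discard items with $w_i\le0$, and note that $\mathrm{OPT}\ge\max_i w_i$.

A richer set of building blocks will be useful. For integers $m,j,t\ge0$, let

$$h_{m,j}(t):=\mathbb 1\{t\ge m\}\binom{t-m}{j}.$$

The *order* of $h_{m,j}$ is $m+j-1$. If $j\ge1$, then $h_{m,j}$ is convex and nondecreasing, and it vanishes whenever $t$ is at most its order.

**Definition 1.** A loss has *$r$ regimes and spread $q$*, for positive integers $r$ and $q$, if it is given as a nonnegative combination of functions $h_{m,j}$ with $j\ge1$, together with integers $1\le M_1<\dots<M_{r-1}$, such that every order used lies in one of the intervals $[M_J,qM_J]$.

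The main examples are as follows.

- A piecewise linear loss with $r$ pieces and integer breakpoints has $r$ regimes and spread 1. This includes the one- and two-sided linear losses, with $r=2$.
- The loss $L_q^+$ has two regimes and spread $q$. Indeed, $(t-M)_+^q$ is a nonnegative combination of $h_{M,1},\dots,h_{M,q}$, and $M+q-1\le qM$.
- The two-sided quadratic loss normalizes to $2\lambda h_{0,2}$, so it has two regimes and spread 1.
- By (2), every convex loss has $1+\lceil\log_2n\rceil$ regimes and spread 2.

Given such a representation of $\rho_F$, let $g_{F,k}$ be the sum of its terms of order $k$. Terms of order at least $n$ do not affect (1) and are dropped.

## 3 Theoretical Results

We first treat sequential offers, which provide a point of comparison, and then turn to a single batch. All proofs are in Appendix A.

### 3.1 Warm-Up: Sequential Offers

A *sequential policy* makes offers one at a time, sees each response immediately, and may make at most a given number of offers. It receives the values of the items that accept and pays the losses at the end.

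**Proposition 1.** *For arbitrary convex losses and overlap $\Delta$, there is a polynomial-time randomized sequential policy whose expected utility is at least $\frac1{4(\Delta+1)}$ times that of the best sequential policy.*

The proof, in Appendix A.2, adapts standard arguments from stochastic packing. It replaces each random headcount by its mean. This works because a sequential policy knows what an acceptance would cost before it makes the offer.

### 3.2 The Batch Objective

For a single batch, means are not enough. Consider one group with target 1 and a large penalty weight. One item with probability 1 incurs no penalty, while many items whose probabilities sum to 1 incur a large one. A group can control its risk by making few offers, or by making many offers that are each unlikely to be accepted. A useful relaxation must allow for both.

#### 3.2.1 A Concave Relaxation

Let $\mu_k(S)$ be the sum of the probabilities in $S$ after the $k$ largest are removed. It is zero if $|S|\le k$.

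**Proposition 2.** *Let $h=h_{m,j}$, with $j\ge1$, have order $k$. For every set $S$ of independent items,*

$$\mathbb E\,h(\mathrm{Poi}(\mu_k(S)))\ \le\ \mathbb E\,h(|S_Z|)\ \le\ \mathbb E\,h(\mathrm{Poi}(\mu_0(S))).\tag{3}$$

See Appendix A.3 for the proof. Neither inequality loses a constant factor. This matters because such a factor on the penalty could change the sign of the objective.

The lower bound suggests ranking the selected items in each group, and exempting the first $k$ from the terms of order $k$. Let $G_{F,k}(\nu):=\mathbb E\,g_{F,k}(\mathrm{Poi}(\nu))$. We use a variable $y_i$ for selecting item $i$, and a variable $z_{iF\ell}$ for giving it rank $\ell\in[n]$ in a group $F\ni i$:

$$\begin{aligned}\max\quad&\sum_iw_iy_i-\sum_{F,k}G_{F,k}\Big(\sum_{i\in F}\sum_{\ell>k}p_iz_{iF\ell}\Big)\\ \text{s.t.}\quad&\sum_\ell z_{iF\ell}=y_i,\qquad\sum_{i\in F}z_{iF\ell}\le1,\qquad z\ge0,\qquad 0\le y\le1.\end{aligned}\tag{4}$$

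This is a concave program. Its optimum is at least OPT: select an optimal set, rank it by decreasing probability within each group, and apply (3).

#### 3.2.2 Approximation by Choosing Regimes

Write $M_{F,1},\dots,M_{F,r-1}$ for the integers that Definition 1 assigns to $\rho_F$. The *regime* of rank $\ell$ in $F$ is the least $J<r$ with $\ell\le qM_{F,J}$, or $r$ if there is none.

Suppose that a group takes items only from regime $J$, and takes at most $M_{F,J}$ of them when $J<r$. Each term of its loss then either vanishes or exempts none of those items. In the latter case the upper bound in (3) applies. Algorithm 1 lets every group choose its regime at random.

---

**Algorithm 1** REGIMES

**Require:** An instance with overlap $\Delta$ whose losses have $r$ regimes and spread $q$

1. Solve (4) approximately. Split each item into fractional copies, each with one rank in each of its groups.
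2. Draw $J_F\in[r]$ uniformly and independently for every group $F$.
3. Keep a copy only if its regime is $J_F$ in each of its groups $F$. If it is in $d$ groups, multiply its mass by $r^{d-\Delta}$.
4. Sample each remaining copy independently, with probability equal to its mass divided by $2(q\Delta+1)$.
5. Delete a sampled copy if another copy of its item was sampled, if it lies in a group with $J_F<r$ and more than $M_{F,J_F}$ sampled copies, or if its marginal contribution is nonpositive (see Lemma 2).
6. **return** the items of the remaining copies.

---

**Theorem 1.** *If all losses have $r$ regimes and spread $q$, and the overlap is $\Delta$, then Algorithm 1 runs in polynomial time and returns a set $S$ with $U(S)\ge0$ and*

$$\mathbb E\,U(S)\ \ge\ \frac{\mathrm{OPT}}{16\,q\,\Delta\,r^{\Delta}}.$$

Appendix A.4 contains the proof. For fixed $\Delta$, the theorem gives a constant factor for any mixture of the four losses in [12], normalized as in Section 2. For arbitrary convex losses it gives a polylogarithmic factor.

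One application is to coordinate many committees. Suppose that each committee has its own values, probabilities and loss, of one of those four types, and that each candidate may receive at most one offer. Create an item for every pair of a candidate and a committee, and a group for every committee. Add a group for every candidate, with loss $\lambda(t-1)_+$ and $\lambda>\sum_iw_i/p_{\min}^2$. Any set containing two offers to one candidate has negative utility, so Theorem 1 with $\Delta=r=2$ gives a feasible constant-factor approximation.

#### 3.2.3 The Exponential Is Necessary

Choosing regimes at random may seem wasteful. However, choosing them well is as hard as a general constraint satisfaction problem. Let $\omega(r)$ be the number of distinct prime factors of $r$.

**Theorem 2.** *Fix integers $r\ge2$, $q\ge1$ and $\Delta\ge3$. Consider instances with overlap $\Delta$ in which each loss is a sum of at most $r-1$ terms $\lambda(t-M)_+^q$.*

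*(a) It is NP-hard to approximate OPT within any constant factor greater than $r^2\Delta^{\omega(r)}/r^\Delta$. For $r=2$, this bound improves to $2\Delta/2^\Delta$.*

*(b) If arbitrary convex losses are allowed, it is NP-hard to approximate OPT within any positive constant, even with overlap 2.*

The losses in part (a) have $r$ regimes and spread $q$. Hence, for fixed $r$ and $q$, Theorems 1 and 2 match up to a factor polynomial in $\Delta$. For the linear overshoot loss, unless NP = RP, the best randomized polynomial-time ratio lies between

$$\frac{1}{16\Delta}\,2^{-\Delta}\qquad\text{and}\qquad 2\Delta\cdot2^{-\Delta}.$$

In the proof (Appendix A.5), groups act as variables and regimes act as their values. The obstacle is that an item has the same probability in all of its groups, so we cannot freely prescribe its regime in each one. We therefore represent a variable by many groups, which distinguish probabilities at different scales. A martingale argument shows that inconsistent choices among these groups give almost no advantage.

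#### 3.2.4 Two Ways Around the Exponential

For $\epsilon\in(0,1]$, let $U^\epsilon$ be the objective obtained by replacing every $(t-k)_+$ in (2) with $(t-k-\lceil\epsilon k\rceil)_+$. For the loss $L_1^+$, this raises the target from $M$ to $M+\lceil\epsilon M\rceil$.

**Theorem 3.** *For arbitrary convex losses and overlap $\Delta$, there are randomized polynomial-time algorithms that return sets $S$ satisfying, respectively,*

$$\text{(a)}\quad\mathbb E\,U(S)\ge\frac{\mathrm{OPT}}{512\,\Delta\log_2(2/p_{\min})},\qquad\qquad\text{(b)}\quad\mathbb E\,U^\epsilon(S)\ge\frac{\epsilon\cdot\mathrm{OPT}}{16\Delta}.$$

*In both parts, OPT is the optimum of the original objective $U$.*

Both algorithms round (4); see Appendix A.6. The dependence on $\Delta$ in part (a) is nearly optimal. With unit probabilities, unit targets and large penalty weights, our problem includes $\Delta$-set packing, which is NP-hard to approximate beyond $O(\log\Delta/\Delta)$ [11].

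## 4 Discussion

For a recruiter with overlapping targets, the worst-case difficulty depends mainly on the number of regimes of the penalty. Making the penalty steeper, by raising the overshoot to a higher power, does not change the base of the exponential. Allowing a second breakpoint changes it from 2 to 3. This is a computational reason to prefer a single target with a polynomial penalty. It does not say which penalty best describes an institution's real costs.

The lower bound concerns guarantees that hold uniformly over all numerical parameters, and Theorem 3 gives much better dependence on $\Delta$ for instances with moderate probabilities. We have not optimized the constants or tested the algorithms on data.

Two questions remain open. For the linear overshoot loss, our bounds differ by a factor of order $\Delta^2$. We also do not know whether nested groups admit a constant factor independent of their depth.

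## A Proofs

### A.1 Preliminaries

Write $\nabla f(t):=f(t+1)-f(t)$. For polynomially bounded $f$,

$$\frac{d}{d\nu}\,\mathbb E f(\mathrm{Poi}(\nu))=\mathbb E\,\nabla f(\mathrm{Poi}(\nu)).\tag{5}$$

Thus every $G_{F,k}$ is convex and nondecreasing, with $G_{F,k}(0)=0$.

Each $G_{F,k}$ has the form $P_1(\nu)+e^{-\nu}P_2(\nu)$ for explicit polynomials of degree at most $n$. On $[0,n]$, it and its derivative are bounded by an exponential in a polynomial of the input size, and can be evaluated to any precision in polynomial time. The ellipsoid method [8] therefore finds a feasible point of (4) within additive error $\max_iw_i/2$ in polynomial time. Its value is at least $\mathrm{OPT}/2$.

**Copies.** Fix such a point. For each item $i$ and each $F\ni i$, partition $[0,y_i)$ into consecutive intervals of lengths $z_{iF1},\dots,z_{iFn}$. The cells of the common refinement of these partitions are the *copies* of $i$. There are polynomially many copies.

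A copy $e$ has a mass $y_e$ equal to its length, and a rank $\mathrm{rk}_F(e)$ in each of its groups, given by the interval that contains it. It inherits $w_e$, $p_e$ and its group memberships from its item. We write $y(D)$ for the total mass of a set $D$ of copies. The copies of one item have total mass at most 1, and

$$y(\{e\in F:\mathrm{rk}_F(e)\le k\})\le k\qquad\text{for all }F\text{ and }k\ge1.\tag{6}$$

**Chargings.** A *charging* specifies, for each $F$ and $k$, a set $C_{F,k}$ of copies in $F$. For a mass vector $y$ and a set $A$ of copies, it defines

$$\Psi(y):=\sum_ew_ey_e-\sum_{F,k}G_{F,k}\Big(\sum_{e\in C_{F,k}}p_ey_e\Big),$$

$$W(A):=\sum_{e\in A}w_e-\sum_{F,k}\mathbb E\,g_{F,k}\Big(\sum_{e\in A\cap C_{F,k}}Z_e\Big),$$

where the $Z_e\sim\mathrm{Ber}(p_e)$ are independent. Convexity of the $g_{F,k}$ makes $W$ submodular. It can be evaluated exactly by the usual dynamic program for a sum of Bernoulli variables.

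The *rank charging* is $C_{F,k}=\{e\in F:\mathrm{rk}_F(e)>k\}$. We write $\Phi$ for its function $\Psi$. The masses obtained from (4) satisfy $\Phi(y)\ge\mathrm{OPT}/2$.

**Lemma 1** (Masking). *Fix a charging. If a random vector $y'$ satisfies $0\le y'\le y$ and $\mathbb E\,y'=\alpha y$, then $\mathbb E\,\Psi(y')\ge\alpha\Psi(y)$.*

*Proof.* The expected reward term is multiplied by $\alpha$. If a function $G=G_{F,k}$ has argument $\nu>0$ under $y$, then its argument $\nu'$ under $y'$ lies in $[0,\nu]$ and has mean $\alpha\nu$. Convexity gives $G(\nu')\le(\nu'/\nu)G(\nu)$, so $\mathbb E\,G(\nu')\le\alpha G(\nu)$. Terms with $\nu=0$ vanish. ∎

**Lemma 2** (Rounding). *Fix a charging, a number $\theta\ge1$, and masses $y\ge0$ that total at most 1 on the copies of each item. Suppose that each copy $e$ has at most $\Delta$ tests. A test is a pair $(D,b)$, where $D\ni e$ is a set of copies, $b$ is a positive integer, and $y(D)\le\theta b$. Then we can sample in polynomial time a set $T$ of copies of positive mass such that:*

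1. *$T$ contains at most one copy of each item;*
2. *$|T\cap D|\le b$ for every test $(D,b)$ of every $e\in T$;*
3. *$W(T)\ge0$ always, and $\mathbb E\,W(T)\ge\Psi(y)/(8\theta\Delta)$.*

*Proof.* Let $\beta:=1/(2(\theta\Delta+1))$. Form $A$ by including each copy $e$ independently with probability $\beta y_e$. The events $\{e\in A,\ Z_e=1\}$ are independent with probabilities $\beta y_ep_e$. The upper bound in (3) and Lemma 1 give

$$\mathbb E\,W(A)\ge\Psi(\beta y)\ge\beta\Psi(y).\tag{7}$$

Fix an order on the copies, let $A_{<e}$ be the part of $A$ that precedes $e$, and set

$$\delta_e:=W(A_{<e}\cup\{e\})-W(A_{<e}).$$

Call $e$ *clear* if $A$ contains no other copy of its item and $|(A\setminus\{e\})\cap D|<b$ for each of its tests. By Markov's inequality, $e$ is clear with probability at least $1-\beta-\Delta\theta\beta=1/2$.

Let $T$ consist of the clear copies $e\in A$ with $\delta_e>0$. Properties 1 and 2 are immediate. Since $T\subseteq A$, submodularity gives

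$$W(T)\ge\sum_{e\in T}\delta_e\ge0.$$

Both $(\delta_e)_+$ and the indicator that $e$ is clear are nonincreasing functions of the independent inclusion indicators of the other copies. By the Harris inequality they are nonnegatively correlated. Hence

$$\mathbb E\,W(T)\ge\frac12\sum_e\beta y_e\,\mathbb E(\delta_e)_+\ge\frac12\sum_e\beta y_e\,\mathbb E\,\delta_e=\frac12\,\mathbb E\,W(A).$$

Since $\beta/2\ge1/(8\theta\Delta)$, inequality (7) gives property 3 when $\Psi(y)\ge0$. When $\Psi(y)<0$, it follows from $W(T)\ge0$. ∎

By property 1, we may identify $T$ with a set of items.

### A.2 Proof of Proposition 1

Let $t\ge1$ be the permitted number of offers. Extend each $\rho_F$ by linear interpolation, and let $\rho_F'$ be its right derivative. For $y\in[0,1]^n$, write $\nu_F:=\sum_{i\in F}p_iy_i$, and consider

$$V:=\max\Big\{\sum_iw_iy_i-\sum_F\rho_F(\nu_F)\ :\ y\in[0,1]^n,\ \sum_iy_i\le t\Big\}.$$

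This can be written as a linear program. Given any policy, let $y_i$ be the probability that it makes an offer to $i$. That event is independent of $Z_i$, so Jensen's inequality bounds the policy's expected utility by $V$.

Now let $y$ attain $V$, and set $\beta:=1/(2(\Delta+1))$. Independently mark each item $i$ with probability $\beta y_i$ and give it a uniform time in $[0,1]$. Process the marked items in time order. Make an offer to $i$ if an offer remains and $x_i$ exceeds the increase in total loss that its acceptance would cause. The final utility is the sum of the net gains from the acceptances, all of which are positive.

Condition on $i$ being marked with time $s\in(0,1)$. For $F\ni i$, the number of earlier marked items $i'\in F$ with $Z_{i'}=1$ has mean at most $\beta s\nu_F$. It exceeds $s\nu_F$ with probability at most $\beta$. Similarly, the probability that at least $t$ other items are marked is at most $\beta$.

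With probability at least $1/2$, independently of $Z_i$, none of these events occurs. In that case an offer remains, and the acceptance of $i$ would increase the loss by at most $\sum_{F\ni i}\rho_F'(s\nu_F)$. The expected utility is therefore at least

$$\frac\beta2\sum_ip_iy_i\int_0^1\Big(x_i-\sum_{F\ni i}\rho_F'(s\nu_F)\Big)_+ds\ \ge\ \frac\beta2\Big(\sum_iw_iy_i-\sum_F\rho_F(\nu_F)\Big)=\frac{V}{4(\Delta+1)}.\qquad∎$$

### A.3 Proof of Proposition 2

**Upper bound.** A convex function $f$ on the nonnegative integers satisfies $f(t)\ge f(0)+t\nabla f(0)$. Thus $\mathbb E f(\mathrm{Poi}(p))\ge\mathbb E f(\mathrm{Ber}(p))$. Replace the Bernoulli variables by independent Poisson variables one at a time.

**Lower bound.** We prove by induction on $j\ge0$ that, for every set $S$ and all probabilities,

$$\mathbb E\,h_{m,j}(|S_Z|)\ge\mathbb E\,h_{m,j}(\mathrm{Poi}(\nu))\qquad\text{whenever }0\le\nu\le\mu_{m+j-1}(S).\tag{8}$$

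For $m=j=0$ both sides equal 1, and we place no upper bound on $\nu$.

Let $j=0$ and $m\ge1$. We may assume that $\nu>0$, so $|S|\ge m$. Give each $i\in S$ an independent exponential clock of rate $p_i$ that rings once. It rings by time 1 with probability $1-e^{-p_i}\le p_i$. Hence $\mathbb P(|S_Z|\ge m)$ is at least the probability that $m$ clocks ring by time 1.

Until $m$ clocks have rung, the remaining clocks have total rate at least $\mu_{m-1}(S)\ge\nu$. By memorylessness, the time of the $m$th ring is stochastically at most a sum of $m$ independent exponential variables of rate $\nu$. That sum is at most 1 with probability $\mathbb P(\mathrm{Poi}(\nu)\ge m)$, which proves (8) for $j=0$.

Now let $j\ge1$. For $s\in[0,1]$, let $X_S(s)$ be a sum of independent $\mathrm{Ber}(sp_i)$ variables over $i\in S$. We have $\nabla h_{m,j}=h_{m,j-1}$, and $\mu_{k-1}(S\setminus\{i\})\ge\mu_k(S)$ for all $k\ge1$. The induction hypothesis, applied to the probabilities $sp_i$, gives

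$$\begin{aligned}\frac d{ds}\,\mathbb E\,h_{m,j}(X_S(s))&=\sum_{i\in S}p_i\,\mathbb E\,h_{m,j-1}(X_{S\setminus\{i\}}(s))\\&\ge\nu\,\mathbb E\,h_{m,j-1}(\mathrm{Poi}(s\nu))=\frac d{ds}\,\mathbb E\,h_{m,j}(\mathrm{Poi}(s\nu)).\end{aligned}$$

Here we also used $\sum_{i\in S}p_i\ge\nu$ and (5). Both expectations vanish at $s=0$, so integrating over $[0,1]$ proves (8). ∎

### A.4 Proof of Theorem 1

Use the rank charging, and let $y'$ be the masses after step 3 of Algorithm 1. A copy in $d$ groups is kept with probability $r^{-d}$, and its mass is then multiplied by $r^{d-\Delta}$. Thus $0\le y'\le y$ and $\mathbb E\,y'=r^{-\Delta}y$. By Lemma 1,

$$\mathbb E\,\Phi(y')\ge r^{-\Delta}\,\mathrm{OPT}/2.$$

Condition on the choices $J_F$. For every group with $J_F<r$, give each of its copies the test $(D,M_{F,J_F})$, where $D$ is the set of all copies in $F$. Every copy in $D$ of positive mass has rank at most $qM_{F,J_F}$, so (6) gives $y'(D)\le qM_{F,J_F}$. Steps 4 and 5 are the procedure of Lemma 2 with $\theta=q$. Let $T$ be its output.

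We claim that $U(T)=W(T)$. Fix a group $F$ and an order $k$ used by its loss, and write $J=J_F$.

- Suppose that $J<r$ and $k\ge M_{F,J}$. Then $|T\cap F|\le M_{F,J}\le k$, so the term $g_{F,k}$ vanishes in both $U(T)$ and $W(T)$.
- Otherwise, $k\in[M_{F,J'},qM_{F,J'}]$ for some $J'<J$. Every copy in $T\cap F$ has regime $J$, so its rank exceeds $qM_{F,J'}\ge k$. Hence $T\cap F\subseteq C_{F,k}$, and the two terms are equal.

This proves the claim. Lemma 2 now gives $U(T)\ge0$ and

$$\mathbb E\,U(T)\ge\frac{\mathbb E\,\Phi(y')}{8q\Delta}\ge\frac{\mathrm{OPT}}{16q\Delta r^\Delta}.\qquad∎$$

### A.5 Proof of Theorem 2

A *clause* is a conjunction of $\Delta$ conditions $v=j$, on distinct variables $v$ that take values in $[r]$. For a list of clauses, let $\mathrm{val}$ be the largest number that one assignment satisfies.

**Lemma 3.** *Fix $r\ge2$, $\Delta\ge1$, $q\ge1$ and $\eta>0$. From a list of $m\ge1$ clauses, one can construct in polynomial time a recruitment instance with overlap $\Delta$, in which every loss is a sum of at most $r-1$ terms $\lambda(t-M)_+^q$, such that $|\mathrm{OPT}-\mathrm{val}|\le\eta m$.*

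We first deduce the theorem. A constraint on at most $\Delta$ variables can be replaced by one conjunction for each of its satisfying assignments. Short conjunctions are padded with fresh variables. This preserves the maximum number of satisfied constraints and multiplies the length of the list by at most $r^\Delta$. Since $\eta$ is arbitrary, Lemma 3 transfers any constant gap for such constraint systems to our problem, with arbitrarily small error.

**Part (a).** We use the main theorem of Chan [4]. Let $\Delta\ge3$, let $\Gamma$ be a finite abelian group, and let $C$ be a proper subgroup of $\Gamma^\Delta$. Suppose that every pair of coordinates of a uniform element of $C$ is uniform on $\Gamma^2$. Consider constraint systems in which each constraint requires a tuple of variables to lie in a given coset of $C$. For every $\eta'>0$, it is NP-hard to distinguish systems in which a $1-\eta'$ fraction of the constraints can be satisfied from systems in which at most a $|C|/|\Gamma|^\Delta+\eta'$ fraction can.

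For a prime power $s$, take the least $d$ with $s^{d-1}\ge\Delta$. Choose $\Delta$ distinct vectors $a_1,\dots,a_\Delta\in\mathbb F_s^d$ with first coordinate 1. They are pairwise linearly independent, so

$$\{(\langle u,a_1\rangle,\dots,\langle u,a_\Delta\rangle):u\in\mathbb F_s^d\}$$

is a pairwise uniform subgroup of size at most $s^d\le s^2\Delta$. Taking the product over the prime-power factors of $r$ gives $|\Gamma|=r$ and $|C|\le r^2\Delta^{\omega(r)}$. For $r=2$, any $\Delta$ distinct nonzero vectors suffice, which gives $|C|\le2\Delta$. The claim is vacuous unless this bound on $|C|$ is less than $r^\Delta$, and in that case $C$ is proper.

**Part (b).** By the PCP theorem and parallel repetition [1, 16], for every $\alpha>0$ there is an $r$ for which the following is NP-hard: distinguish satisfiable systems of two-variable constraints over $[r]$ from those in which at most an $\alpha$ fraction can be satisfied. Apply Lemma 3 with $\Delta=2$ and $q=1$.

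**Randomized algorithms.** The objective can be evaluated exactly in polynomial time, and an output of negative utility can be replaced by $\emptyset$. An algorithm that beats either gap in expectation therefore certifies the satisfiable case with constant probability. This would imply NP = RP. ∎

#### A.5.1 Proof of Lemma 3

Choose a constant $\gamma>0$ and an integer $K\ge2$ such that

$$(1+2\gamma)^\Delta-1+\gamma\Delta+\Delta/K\le\eta.\tag{9}$$

Set $B:=\lceil r/\gamma\rceil$, $L:=\lceil r^2/\gamma^3\rceil$ and $\Lambda:=B^L$. A *position* is a string $a\in[B]^L$. We identify it with its lexicographic rank in $[\Lambda]$, and write $a[\ell]$ for its $\ell$th digit and $a[{<}\ell]$ for the preceding digits.

**Items and groups.** A *bundle* consists of a clause, a position $a$, and a level $\ell_v\in[L]$ for each variable $v$ of the clause. Let $\xi:=1/(\Lambda L^\Delta)$. A bundle at position $a$ contains $K^a$ items, each with $w_i=\xi K^{-a}$. Thus each bundle has total reward $\xi$, and the bundles of one clause have total reward 1.

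For each condition $v=j$ of its clause, all items of the bundle join the group indexed by

$$\big(v,\ \ell_v,\ a[{<}\ell_v],\ a[\ell_v]-j\big).$$

We say that they have *label* $j$ in that group. Every item is in exactly $\Delta$ groups. Within a group of level $\ell$, all positions share their first $\ell-1$ digits, and the $\ell$th digit increases with the label. Consequently, a larger label always has a strictly larger position.

Let $d_F$ be the number of bundles in group $F$. Set $N:=m\Lambda L^\Delta K^\Lambda=O(m)$. This bounds the number of items and every number $d_FK^a$.

**Probabilities and losses.** Choose an integer $\tau=O(N)$ with $\tau\ge N+1$ and

$$r\Delta N\cdot(m+1)N^q\,2^{2N+1-\tau}\le\eta.\tag{10}$$

Let $u_a:=\tau^{\Lambda+1-a}$ for $1\le a\le\Lambda+1$, and let $p_0:=2^{-u_1}$. An item at position $a$ has probability $p_i:=p_02^{u_a}\in(0,1]$ and value $x_i:=w_i/p_i$.

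For each group $F$ and each label $j<r$ that occurs in it, let $a=a_{F,j}$ be the largest position with that label. Add to $\rho_F$ the term $\lambda_{F,j}(t-M_{F,j})_+^q$, where

$$M_{F,j}:=d_FK^{a},\qquad\lambda_{F,j}:=\frac{m+1}{p_0^{\,M_{F,j}+1}\,2^{u_a}}.$$

There are at most $r\Delta N$ terms in total. Because $\Lambda$ is constant, all numbers have polynomial bit length.

Fix one term, and abbreviate its parameters by $a$, $M$ and $\lambda$. It has two properties.

*(P1) If $|S\cap F|>M$ and some item of $S\cap F$ has position at most $a$, then $U(S)<0$.* Indeed, that item and $M$ specified others all accept with probability at least $p_0^{M+1}2^{u_a}$. The expected penalty is then at least $m+1$, while the total reward is at most $m$.

*(P2) If every item of $S\cap F$ has position greater than $a$, then the expectation of the term is at most $(m+1)N^q2^{2N+1-\tau}$.* Indeed, a union bound over sets of $M+1$ items bounds it by

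$$\lambda N^q2^N(p_02^{u_{a+1}})^{M+1}=(m+1)N^q2^N2^{(M+1-\tau)u_{a+1}},$$

and we have $M+1-\tau\le N+1-\tau\le0$ and $u_{a+1}\ge1$.

**Lower bound on OPT.** Take an optimal assignment, and select all bundles of all clauses that it satisfies. The reward is $\mathrm{val}$.

Consider a group that contains selected items. They all have the same label $j^*$, namely the value of the group's variable. A term with $j\ge j^*$ vanishes, because at most $d_FK^{a_{F,j}}=M_{F,j}$ items of the group are selected. A term with $j<j^*$ is covered by (P2). By (10), $\mathrm{OPT}\ge\mathrm{val}-\eta$.

**Upper bound on OPT.** Let $S$ be optimal, so that $U(S)\ge0$. Let $f(F)$ be the smallest label among the items of $S\cap F$. Set $f=1$ at every index whose group contains no selected item. Call a bundle *consistent* if its label is $f(F)$ in each of its groups $F$.

Suppose that $S\cap F\ne\emptyset$ and $f(F)=j<r$. By (P1), $|S\cap F|\le M_{F,j}$. Each item with a larger label has position at least $a_{F,j}+1$, so the selected items with larger labels have total reward at most

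$$M_{F,j}\cdot\xi K^{-a_{F,j}-1}=\xi d_F/K.$$

Since $\sum_F\xi d_F=\Delta m$, it follows that

$$\mathrm{OPT}\le R+\Delta m/K,\tag{11}$$

where $R$ is the total reward of all consistent bundles.

To bound $R$, define

$$\varphi_{v,j}(a):=\frac1L\sum_{\ell=1}^L\mathbb 1\big\{f(v,\ell,a[{<}\ell],a[\ell]-j)=j\big\}\in[0,1].$$

The bundles of a clause range over all positions and all tuples of levels. Hence, for a uniformly random position $a$,

$$R=\mathbb E_a\sum_{\text{clauses}}\ \prod_{(v=j)\text{ in the clause}}\varphi_{v,j}(a).\tag{12}$$

We show that $\sum_j\varphi_{v,j}(a)$ is rarely much larger than 1. Fix $v$ and write this sum as $\frac1L\sum_\ell Y_\ell$, where

$$Y_\ell:=\sum_{j=1}^r\mathbb 1\big\{f(v,\ell,a[{<}\ell],a[\ell]-j)=j\big\}.$$

The variable $Y_\ell$ lies in $[0,r]$ and depends only on the first $\ell$ digits of $a$.

Condition on $a[{<}\ell]$. The offset $a[\ell]-j$ has $B+r-1$ possible values. For each of them, at most one pair $(a[\ell],j)$ contributes to $Y_\ell$, since the offset determines $j$ through $f$. Therefore

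$$\mathbb E\big[Y_\ell\mid a[{<}\ell]\big]\le\frac{B+r-1}{B}\le1+\gamma.$$

The variables $Y_\ell-\mathbb E[Y_\ell\mid a[{<}\ell]]$ are martingale differences, each with variance at most $r^2$. Chebyshev's inequality gives

$$\mathbb P_a\Big(\sum_j\varphi_{v,j}(a)>1+2\gamma\Big)\le\frac{r^2}{L\gamma^2}\le\gamma.\tag{13}$$

For a fixed $a$, call $v$ *good* if the event in (13) does not occur. There is a random assignment, independent across variables, that gives every good $v$ each value $j$ with probability at least $\varphi_{v,j}(a)/(1+2\gamma)$. It satisfies at most $\mathrm{val}$ clauses in expectation. So the clauses whose variables are all good contribute at most $(1+2\gamma)^\Delta\,\mathrm{val}$ to the sum in (12).

Every other clause contributes at most 1, and by (13) the expected number of such clauses is at most $\gamma\Delta m$. Combining this with (11), (9) and $\mathrm{val}\le m$ yields

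$$\mathrm{OPT}\le(1+2\gamma)^\Delta\,\mathrm{val}+\gamma\Delta m+\Delta m/K\le\mathrm{val}+\eta m.\qquad∎$$

### A.6 Proof of Theorem 3

In both parts we use the representation (2). Thus $G_{F,k}=c_{F,k}\pi_k$, where $\pi_k(\nu):=\mathbb E(\mathrm{Poi}(\nu)-k)_+$. Let $y$ be the masses from Appendix A.1.

#### A.6.1 Proof of Theorem 3(a)

**Lemma 4.** *If $k\ge1$, $\mu\ge0$ and $\nu\ge\max\{\mu-k,\ \mu/2\}$, then $32\,\pi_k(\mu/32)\le\pi_k(\nu)$.*

*Proof.* Suppose first that $\mu\ge4k$. Then $\mathrm{Poi}(\mu/32)$ stochastically dominates a sum of $k$ independent $\mathrm{Poi}(1/8)$ variables. Counting the nonzero summands gives

$$\mathbb E\min\{\mathrm{Poi}(\mu/32),k\}\ge k(1-e^{-1/8})\ge k/16.$$

Hence $32\,\pi_k(\mu/32)\le\mu-2k\le\nu-k\le\pi_k(\nu)$.

Now suppose that $\mu<4k$. By (5), the derivative of $\pi_k$ is

$$Q(u):=\mathbb P(\mathrm{Poi}(u)\ge k)=\int_0^u\frac{s^{k-1}e^{-s}}{(k-1)!}\,ds.$$

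For $u\le2k$, a change of variables gives $Q(u/16)\le16^{-k}e^uQ(u)\le(e^2/16)^kQ(u)\le Q(u)/2$. Therefore

$$32\,\pi_k(\mu/32)=2\int_0^{\mu/2}Q(u/16)\,du\le\pi_k(\mu/2)\le\pi_k(\nu).\qquad∎$$

Divide the copies into at most $\log_2(2/p_{\min})$ classes according to the interval $(2^{-l-1},2^{-l}]$ that contains $p_e$. Choose a class $l$ uniformly at random, and let $y'$ be the restriction of $y$ to it. By Lemma 1,

$$\mathbb E\,\Phi(y')\ge\frac{\mathrm{OPT}}{2\log_2(2/p_{\min})}.\tag{14}$$

Condition on the class. For each group $F$, let $n_F$ be the total $y'$-mass of its copies, and set $b_F:=\max\{1,\lceil n_F/4\rceil\}$. Define a new charging in which $C_{F,k}$ contains all copies in $F$ if $k<b_F$, and is empty otherwise. Let $\Psi$ and $W$ refer to this charging.

Fix $F$ and $1\le k<b_F$, so that $n_F>4k$. Let $\mu:=\sum_{e\in F}p_ey'_e$, and let $\nu$ be the part of this sum that comes from ranks greater than $k$. By (6), $\mu-\nu\le k2^{-l}$. Also $\mu\ge n_F2^{-l-1}>2k2^{-l}$. Hence $\mu-\nu\le\min\{k,\mu/2\}$, and Lemma 4 applies. Applying it to every such term gives

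$$\Psi(y'/32)\ge\Phi(y')/32.$$

Now apply Lemma 2 to the masses $y'/32$ with $\theta=1$. Each copy in $F$ receives the test $(D,b_F)$, where $D$ is the set of all copies in $F$. The output satisfies $|T\cap F|\le b_F$, so the terms with $k\ge b_F$ vanish and $U(T)=W(T)$. Thus $\mathbb E\,U(T)\ge\mathbb E\,\Phi(y')/(256\Delta)$, and (14) completes the proof. ∎

#### A.6.2 Proof of Theorem 3(b)

Use the rank charging. For each copy $e$ and each of its groups $F$, give $e$ the test

$$D=\{e'\in F:\mathrm{rk}_F(e')\le\mathrm{rk}_F(e)\},\qquad b=\lceil\epsilon\cdot\mathrm{rk}_F(e)\rceil.$$

By (6), Lemma 2 applies with $\theta=1/\epsilon$. Let $T$ be its output.

For every $F$ and $k$, at most $\lceil\epsilon k\rceil$ copies in $T\cap F$ have rank at most $k$. To see this, apply the test of the one with the largest rank. All other copies in $T\cap F$ belong to $C_{F,k}$. Hence, in every realization,

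$$\big(|T_Z\cap F|-k-\lceil\epsilon k\rceil\big)_+\le\big(|T_Z\cap C_{F,k}|-k\big)_+.$$

It follows that $U^\epsilon(T)\ge W(T)$, and so

$$\mathbb E\,U^\epsilon(T)\ge\frac{\epsilon\,\Phi(y)}{8\Delta}\ge\frac{\epsilon\cdot\mathrm{OPT}}{16\Delta}.\qquad∎$$
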